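# Cycle cover with short cycles: a short analysis of the greedy algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

In the lane covering problem, prescribed edges of a complete bidirected graph with symmetric nonnegative lengths must be covered by cycles of at most $k\ge 3$ edges, at minimum total length. Immorlica, Mahdian and Mirrokni proved that, for metric lengths, the greedy algorithm has approximation ratio at most $1+(k-1)(1-2^{-1/(k-1)})<1+\ln 2$. Their proof uses dual fitting and a factor-revealing non-linear program. We prove the same bound by one summation by parts and one application of the inequality of arithmetic and geometric means. The proof has no case analysis. It also makes no use of the triangle inequality, so the bound holds for all symmetric nonnegative lengths.

## 1 Introduction

A group of shippers has a set of truckload trips, called *lanes*, and wants to serve them by closed routes of at most $k$ legs. Serving each lane by a separate round trip costs at most twice the optimum. Ergun, Kuyzu and Savelsbergh [5] proposed a greedy algorithm, which repeatedly takes the route that spends the largest fraction of its length on lanes not yet served.

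The main theorem of Immorlica, Mahdian and Mirrokni [6, Theorem 4.1] says that, for metric lengths, this algorithm has approximation ratio at most

$$\lambda_k:=1+(k-1)\left(1-2^{-1/(k-1)}\right).$$

In particular, it is a polynomial-time $(1+\ln 2)$-approximation even when $k$ is part of the input. They also show that the bound is tight for $k=3$ and in the limit $k\to\infty$.

In this paper we give a shorter proof of that theorem. Each lane pays a price per unit length when it is covered, and this price lies between 1 and 2. Draw the payments of the lanes on one optimal cycle as a bar chart, with lengths as widths and prices as heights. We compute the area by *horizontal* slices. The lowest slice has area at most the length of the cycle. Each of the at most $k-1$ other slices is controlled by the ratio of two consecutive prices. The product of these ratios telescopes to at least $1/2$, and the bound $\lambda_k$ follows.

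The proof in [6] sums the same area by vertical bars. It bounds each height by the smaller of two quantities, splits the sum at the index where the smaller one changes, and optimizes over the boundary value and over that index. It then needs the triangle inequality to show that the index is at most $k-1$. Horizontal slicing removes all of these steps, and we also dispense with the linear program and the dual reformulation of the algorithm. As a by-product, the bound $\lambda_{k+1}$ given in [6, Remark 1] for symmetric non-metric lengths improves to $\lambda_k$.

**Related Works.** The closest work is [6], which contains the only earlier proof of the bound $\lambda_k$ known to us. We keep its inequalities on prices, and, like it, we finish with the inequality of arithmetic and geometric means. The polynomial-time implementation in Lemma 3.1 is also from [6], and follows the classical binary search for optimal ratio cycles [7]. We include a proof to be self-contained.

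Charging the cost of a greedy cover to the covered elements goes back to Chvátal [4]. The constant $1+\ln 2$ is familiar from Zelikovsky's relative greedy algorithm for Steiner trees [8]. Horizontal slicing is standard in the analysis of pricing algorithms. The sum $\sum_i(1-\alpha_{i-1}/\alpha_i)$ that it produces is used by Cardinal et al. [3, proof of Theorem 3] and by Berbeglia and Joret [2, Theorem 3.2], and it also appears in the work of Ball and Queyranne [1] on online booking. Our contribution is the observation that this device, applied to the greedy prices on a single cycle, gives exactly $\lambda_k$.

**Structure of the Paper.** Section 2 defines the problem. Section 3 describes the algorithm and its implementation. Section 4 proves the approximation ratio, and Section 5 records what the same proof gives for other families of cycles.

## 2 Problem statement

The input consists of a complete bidirected graph $G=(V,E)$, nonnegative rational lengths with $\ell_{uv}=\ell_{vu}$, a set $L\subseteq E$ of directed edges called *lanes*, and an integer $k\ge3$. We do not assume the triangle inequality. For a set of edges or a cycle $S$, write $\ell(S)$ for its total length.

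A directed cycle is *feasible* if it has at most $k$ edges. Cycles with two edges are allowed. The *lane covering problem* asks for feasible cycles, not necessarily disjoint, that together contain every lane and have minimum total length. We denote this minimum by OPT.

We adopt two harmless conventions. First, all lanes have positive length, since a lane of length zero is covered for free by its two-edge cycle. Second, cycles do not repeat vertices. A closed walk with at most $k$ edges splits into feasible cycles of the same total length, so allowing such walks changes neither OPT nor the best cost effectiveness defined below. The analysis in Section 4 applies under either definition.

## 3 The greedy algorithm

Let $R$ be the set of lanes not yet covered. The *cost effectiveness* of a cycle $C$ of positive length is $\gamma(C)=\ell(C\cap R)/\ell(C)$.

**Algorithm 3.1** ([5]). Start with $R=L$. While $R\neq\emptyset$:

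- Choose a feasible cycle $C$ that maximizes $\gamma(C)$, breaking ties arbitrarily.
- Add $C$ to the solution and delete its lanes from $R$.

Every iteration covers a new lane, so there are at most $|L|$ iterations. For fixed $k$, an iteration can simply enumerate the feasible cycles. The next lemma is needed only for the running time when $k$ is part of the input.

**Lemma 3.1.** *If $R\ne\emptyset$, a most cost-effective feasible cycle can be found in polynomial time, even when $k$ is part of the input.*

*Proof.* We may assume that $k\le|V|$ and that the lengths are integers. Let $U=\ell(E)$. For an integer $m\geq0$, give edge $e$ the weight $w(e)=(m-U^2)\ell_e$ if $e\in R$, and $w(e)=m\ell_e$ otherwise. A cycle has negative weight exactly when it has positive length and $\gamma(C)>m/U^2$.

Let $d_j(u,v)$ be the least weight of a $j$-edge walk from $u$ to $v$. The recurrence
$$d_j(u,v)=\min_{x\neq v}\bigl(d_{j-1}(u,x)+w(xv)\bigr)$$
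finds a negative closed walk with at most $k$ edges whenever one exists. Splitting this walk into cycles yields a negative feasible cycle.

Such a cycle exists for $m=0$ but not for $m=U^2$. Binary search therefore finds, with $O(\log U)$ tests, a value $m$ that admits a negative feasible cycle $C$ while $m+1$ admits none. If $C^*$ is a most cost-effective feasible cycle, then
$$\frac{m}{U^2}<\gamma(C)\le\gamma(C^*)\le\frac{m+1}{U^2}.$$
Distinct fractions with denominators at most $U$ differ by at least $1/U^2$. Hence $\gamma(C)=\gamma(C^*)$. ∎

## 4 Analysis

When the algorithm chooses a cycle $C$, assign to each newly covered lane $e$ the *price*
$$\alpha_e=\frac{\ell(C)}{\ell(C\cap R)}\ge 1,$$
where $R$ is taken just before the choice. If each lane pays $\alpha_e\ell_e$, then the newly covered lanes pay exactly $\ell(C)$. The algorithm's solution therefore has total length $\sum_{e\in L}\alpha_e\ell_e$.

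### 4.1 Bounding the prices

The greedy rule enters the analysis through a single observation.

**Lemma 4.1.** *If $S$ is a nonempty set of lanes on a feasible cycle $C$, then*
$$\min_{e\in S}\alpha_e\le\frac{\ell(C)}{\ell(S)}.$$
*In particular, every price is at most $2$.*

*Proof.* Consider the first iteration that covers a lane of $S$. At its start $S\subseteq R$, so $\gamma(C)\ge\ell(S)/\ell(C)$. The chosen cycle is at least as cost-effective as $C$, so the price it assigns is at most $\ell(C)/\ell(S)$. For the last claim, take $S=\{e\}$ and let $C$ consist of $e$ and its reverse. ∎

### 4.2 Summing the payments on a cycle

**Lemma 4.2.** *The lanes on a feasible cycle $C$ pay at most $\lambda_k\,\ell(C)$ in total.*

*Proof.* We may assume that $C$ contains a lane. List its lanes as $e_1,\dots,e_p$, where $p\le k$, so that their prices satisfy
$$1\le\alpha_1\le\dots\le\alpha_p\le2.$$
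Put $\alpha_0=0$ and $S_i=\{e_i,\dots,e_p\}$. Lemma 4.1 gives $\ell(S_i)\le\ell(C)/\alpha_i$. Summing by parts,

$$\sum_{i=1}^p\alpha_i\ell_{e_i}=\sum_{i=1}^p(\alpha_i-\alpha_{i-1})\,\ell(S_i)\le\ell(C)\left(1+\sum_{i=2}^p\Bigl(1-\frac{\alpha_{i-1}}{\alpha_i}\Bigr)\right).\tag{4.1}$$

The ratios $\alpha_1/\alpha_2,\dots,\alpha_{p-1}/\alpha_p$, together with $k-p$ ones, are $k-1$ positive numbers with product $\alpha_1/\alpha_p\ge 1/2$. By the inequality of arithmetic and geometric means, their average is at least $2^{-1/(k-1)}$. Hence the last sum in (4.1) is at most $(k-1)(1-2^{-1/(k-1)})$. ∎

The main theorem now follows.

**Theorem 4.1.** *For symmetric nonnegative lengths and every $k\ge3$, Algorithm 3.1 returns a lane cover of total length at most*
$$\left(1+(k-1)\bigl(1-2^{-1/(k-1)}\bigr)\right)\mathrm{OPT}\;\le\;(1+\ln2)\,\mathrm{OPT}.$$
*It runs in polynomial time, whether $k$ is fixed or part of the input.*

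*Proof.* Every lane lies on some cycle of an optimal cover, and payments are nonnegative. Adding the bound of Lemma 4.2 over these cycles gives $\sum_{e\in L}\alpha_e\ell_e\le\lambda_k\,\mathrm{OPT}$. The inequality $1-\exp(-x)<x$, with $x=(\ln2)/(k-1)$, gives $\lambda_k<1+\ln2$. The running time follows from Lemma 3.1. ∎

**Remark 1.** As with the dual-fitting proof in [6], the bound also holds against fractional covers. Suppose that the feasible cycles have weights $x_C\ge0$ with $\sum_{C\ni e}x_C\ge1$ for every lane $e$. Multiplying Lemma 4.2 by $x_C$ and summing gives $\sum_e\alpha_e\ell_e\le\lambda_k\sum_C x_C\,\ell(C)$.

## 5 Extensions

Section 4 uses only two properties of feasible cycles: each contains at most $k$ lanes, and each lane lies on one of at most twice its own length. The number 2 can be replaced by any $\rho\ge1$.

**Theorem 5.1.** *Suppose that edge lengths are nonnegative, though not necessarily symmetric, and that lanes have positive length. Let $k\ge2$ and $\rho\ge1$. Let $\mathcal F$ be a family of cycles, each containing at most $k$ lanes, such that every lane $e$ lies on a cycle of $\mathcal F$ of length at most $\rho\,\ell_e$. Then Algorithm 3.1, choosing its cycles from $\mathcal F$, returns a cover whose length is at most*
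$$1+(k-1)\left(1-\rho^{-1/(k-1)}\right)$$
*times that of the shortest cover by cycles of $\mathcal F$.*

*Proof.* The proof of Lemma 4.1 now places all prices in $[1,\rho]$. The product in Lemma 4.2 is then at least $1/\rho$, and the rest of the argument is unchanged. ∎

For example, in the length-constrained problem of [5, 6] the lengths are metric, and cycles must have at most $k$ edges and length at most $B$. If the instance has a solution, the triangle inequality gives $2\ell_e\le B$ for every lane $e$. The two-edge cycles of the lanes are thus permitted, and Theorem 5.1 gives the ratio $\lambda_k$. For fixed $k$, enumeration makes this algorithm polynomial. For a general family $\mathcal F$, Theorem 5.1 makes no claim about running time.
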